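# How Long Do Loss Barriers Transfer Across Widths?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parameterization (μP), the loss barrier between two SGD runs from a shared initialization converges as the width $N$ grows, at any fixed step $t$. One might expect this agreement to last as long as each run stays close to its own limit. For one-hidden-layer networks with smoothness and moment bounds, we show that this inference is valid for $t=o(\log N)$ and can fail at any longer horizon.

Fix GELU, SiLU or softplus, a smooth Huber loss, any learning rate, and any continuous $g$ on $[0,\infty]$ with $g(0)=0$. We design a width-independent data stream on which the midpoint barrier at epoch ends approximates $g(t/\log N)$, while the infinite-width barrier is zero. Yet after the first epoch, the entire infinite trajectory of either run is within total variation $O(N^{-1/2})$ of $N$ independent infinite-width neurons. A second construction, with a designed activation, has a sharp logarithmic threshold under squared loss. Both are worst-case examples with a prescribed data order.

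## 1 Introduction

Scaling limits are useful because they let experiments on small models inform decisions about large ones. Anonymous (2027) extend this idea to weight interpolation. They prove that the loss along the chord between two SGD branches has a μP limit at every fixed horizon, and they leave its long-time behavior open. In their experiments, the part of the barrier due to nonlinear interpolation accumulates finite-size error faster than the part due to ensembling.

Some failure at long horizons is expected, since a single finite network can drift away from its limit. In practice, however, statistics of individual runs often agree across widths throughout training, which Noci et al. (2024) call *super consistency*. This suggests a sharper question:

*If each of two runs follows its infinite-width limit, must the barrier between them do so too?*

We answer it for one-hidden-layer networks with Gaussian μP initialization and both layers trained. Our **contributions** are:

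- **Arbitrary barriers at logarithmic horizons.** For GELU, SiLU or softplus with a smooth Huber loss, a designed data stream makes the barrier at epoch ends approximate any continuous profile in $t/\log N\in[0,\infty]$ that starts at zero. After the first epoch, neither run can be asymptotically distinguished from a sample of its limit (thm. 4.1).
- **The exact horizon.** Under smoothness and moment bounds, consistency of the two runs guarantees barrier transfer up to a horizon $T_N\le N$ if and only if $T_N=o(\log N)$ (thm. 4.2).
- **Squared loss.** With a designed activation and data stream and a small learning rate, a barrier appears after $(\frac12+o(1))\log_2N$ epochs. Each run meanwhile keeps the rate $N^{-1/2+o(1)}$ over any subpolynomial horizon (thm. 4.3).

## 2 Related Work

**Scaling limits.** Tensor programs give μP limits at fixed horizons (Yang & Hu, 2021; Yang & Littwin, 2023). Wen et al. (2026) add a central limit theorem and study growing horizons in a linear model. For shallow networks, the classical coupling bounds deteriorate exponentially in time (Sznitman, 1991; Mei et al., 2018). Glasgow et al. (2025) and Glasgow & Bruna (2026) reach longer horizons under stability or loss-decay assumptions.

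The closest lower bound we know is that of Wang & Yang (2026). They give two initial laws with identical limiting predictions, one of which needs exponentially larger width to track them. Han-Kwan & Nguyen (2016) show logarithmic-time instability for Vlasov systems. In both works the finite system visibly leaves its limit. In our examples neither run does, and only their joint behavior fails.

**Linear mode connectivity.** The branching experiment is due to Frankle et al. (2020). Altıntaş et al. (2025) show empirically that tiny perturbations can create barriers. We use the same sensitivity, with a perturbation that exists only at finite width. Ferbach et al. (2024) bound barriers after permutation alignment through the neuron distribution of each run. Our results show that these distributions do not control the unaligned barrier.

**Techniques.** Using SGD to execute a computation goes back at least to Abbe & Sandon (2020), who design the network and its initialization. In thm. 4.1 we design only the data. The idea that two copies can decorrelate while each keeps its law is familiar from disorder chaos (Chatterjee, 2014). We also use standard arguments for ridge approximation (Pinkus, 1999), invariant cones and distortion (Katok & Hasselblatt, 1995), and Gaussian approximation (Stein, 1972).

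## 3 Preliminaries

**Model and scaling limit.** Let
$$f_N(x)=\frac1N\sum_{i=1}^N a_i\,\varphi(w_i\cdot x),\qquad \omega_i=(a_i,w_i)\in\mathbb R\times\mathbb R^d,$$
with independent standard Gaussian initial neurons $\omega_i^{(0)}$. A μP SGD step with base learning rate $\eta$ on a minibatch $(x_k,y_k)_{k\le M}$ applies to every neuron the map
$$S_\Phi(a,w)=\big(a+\Phi(w),\;w+a\nabla\Phi(w)\big),\qquad \Phi(w)=-\frac\eta M\sum_{k}\ell'(f_N(x_k),y_k)\,\varphi(w\cdot x_k).\tag{1}$$
We call $\Phi$ the *potential* of the step. The *limiting neuron* $\bar\omega^{(t)}$ starts from a standard Gaussian and follows (1) with $f_N$ replaced by $f_\infty(x)=\mathbb E[\bar a\,\varphi(\bar w\cdot x)]$. This is the μP limit (Yang & Hu, 2021).

We use one result of Anonymous (2027, thm. D.3). Suppose $\varphi$ and $\ell(\cdot,y)$ are $C^2$, $\varphi'$ is bounded, and $\varphi'',\ell',\ell''$ grow polynomially. Then, for a fixed minibatch sequence and fixed $t$, $x$ and $\beta>0$,
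$$N^{1/2-\beta}\,|f_N^{(t)}(x)-f_\infty^{(t)}(x)|\to0\quad\text{almost surely}.\tag{2}$$

**Branching and interpolation.** Runs $A$ and $B$ share their initialization, and each has its own *history*, a width-independent sequence of minibatches. For the mean loss $\mathcal L$ on a finite evaluation set, the signed barrier, or chord deviation, is
$$C_N^{(t)}(s)=\mathcal L\big((1-s)\omega_A^{(t)}+s\,\omega_B^{(t)}\big)-(1-s)\mathcal L(\omega_A^{(t)})-s\mathcal L(\omega_B^{(t)}).$$
Its limit $C_\infty^{(t)}$ is computed from two limiting neurons with a common starting point. We write $C=G-J$, where $J$ is the loss reduction from interpolating outputs and $G$ is the additional loss from interpolating weights instead. All probabilities are over the initialization.

A *smooth Huber loss* is $\ell(f,y)=H(f-y)$, where $H$ is smooth, even and convex, $H(z)=z^2/2$ near zero, and $H'(z)=\operatorname{sign}z$ for $|z|\ge2$.

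## 4 The Horizon of Barrier Transfer

**Motivating example.** Suppose each neuron carries a uniform angle that is doubled once per epoch. In run $B$, first perturb each angle by independent Gaussian noise of size $N^{-1/2}$. The angles remain uniform, so the two runs have the same law forever. After about $\frac12\log_2N$ epochs, however, corresponding angles decorrelate, and averaging the weights pulls the neurons off their circle. We realize this mechanism with the update (1), using the network's own sampling error as the perturbation.

### 4.1 Arbitrary Barriers at Logarithmic Horizons

**Theorem 4.1.** *Let $\varphi$ be GELU, SiLU or softplus, let $\ell$ be a smooth Huber loss, and let $\eta,\delta>0$. Let $g:[0,\infty]\to\mathbb R$ be continuous with $g(0)=0$. There exist an input dimension, a batch size, an epoch length $P$, a finite evaluation set, and histories $(\mathcal H_\lambda)_{\lambda\in[0,1]}$ with bounded data. The histories agree outside one minibatch and are $P$-periodic from step $P$ on. If the runs use $\lambda_A\ne\lambda_B$, then:*

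1. *$C_\infty^{(t)}\equiv0$ for every $t$.*
2. *For $R\in\{A,B\}$, the law of $(\omega_{R,i}^{(t)})_{i\le N,\;t\ge P}$ is within total variation $O(N^{-1/2})$ of that of $N$ independent copies of $(\bar\omega^{(t)})_{t\ge P}$. With probability $1-e^{-\Omega(N)}$, all neurons stay in a fixed ball from step $2P$ on.*
3. *As $N\to\infty$,*
$$\sup_{t\in\{2P,3P,\dots\}}\mathbb P\Big(\sup_{s\in[0,1]}\big|C_N^{(t)}(s)-4s(1-s)\,g(t/\log N)\big|>\delta\Big)\to0 .$$

Drawing $\lambda_A,\lambda_B$ independently and uniformly gives independent histories from a common law. The example therefore satisfies the assumptions of Anonymous (2027, § D.1) at every finite horizon.

Part 2 covers every statistic of a single run after the first epoch, including losses, Hessian spectra, and barriers between its own checkpoints. With high probability $J=0$ in the construction, so the entire discrepancy lies in $G$.

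Part 3 also describes the dependence on width at one sufficiently late checkpoint $t$. For example, the barrier can be within $\delta$ of zero at each width from a constant $N_0$ up to $e^t$, and then take prescribed signs at widths $e^{2t},\dots,e^{kt}$. Agreement over an exponentially large range of proxies therefore does not determine whether weight averaging helps a larger model. The proof is in § B.

### 4.2 Transfer Below the Logarithmic Scale

Call a problem *regular* if its inputs, $\varphi'$ and $\varphi''$ are bounded, and if $\ell''(\cdot,y)$ and $\ell'(0,y)$ are bounded uniformly over its labels.

Call a run *consistent up to $T_N$* if there are $K,c>0$ such that $\sup_t\mathbb E|\bar\omega^{(t)}|^8\le K$ and, with probability tending to one, for all $t\le T_N$,
$$\frac1N\sum_i|\omega_i^{(t)}|^8\le K,\qquad |f_N^{(t)}-f_\infty^{(t)}|\le N^{-c}\ \text{ on the inputs of step }t.$$

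**Theorem 4.2.** *For a sequence $T_N\le N$, the following are equivalent.*

1. *$T_N=o(\log N)$.*
2. *In every regular one-hidden-layer problem whose two runs are consistent up to $T_N$, we have $\max_{t\le T_N}\|C_N^{(t)}-C_\infty^{(t)}\|_\infty\to0$ in probability.*

Sufficiency is a variant of the classical coupling argument, and necessity follows from thm. 4.1. See § C.

### 4.3 Squared Loss

Thm. 4.1 uses the linear part of the Huber loss at all steps but one, so its neurons barely interact. Under squared loss, sampling errors feed back into every update. A separation still holds.

**Theorem 4.3.** *There exist a smooth activation with bounded derivatives and constants $t_0,P,c,\eta_0>0$ with the following property under squared loss. For each $0<\eta\le\eta_0$, there are a finite evaluation set and two histories with bounded data, differing only in their first minibatch, for which $C_\infty^{(t)}\equiv0$. For every $\beta\in(0,\frac18)$ and $T_N=N^{o(1)}$, with probability tending to one:*

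1. *Both runs satisfy $|f_N^{(t)}-f_\infty^{(t)}|\le N^{-1/2+\beta}$ for all $t\le T_N$, on the current minibatch and the evaluation set.*
2. *At every checkpoint $t=t_0+nP\le T_N$,*
$$\begin{aligned}|C_N^{(t)}(\tfrac12)|&=O(N^{-\beta/2})&&\text{if } n\le(\tfrac12-\beta)\log_2N,\\ C_N^{(t)}(\tfrac12)&\ge c&&\text{if } n\ge(\tfrac12+\beta)\log_2N.\end{aligned}$$

The training labels in this example have size $O(1/\eta)$. The main point of the proof (§ D) is that the expansion amplifies errors in individual neurons but not in their averages.

## 5 Conclusion

For regular shallow networks, consistency of individual runs certifies barrier transfer for $o(\log N)$ steps and no longer. At order $\log N$, the barrier can follow an arbitrary continuous profile starting from its limiting value of zero.

Our examples are worst-case. Their data order is designed, training need not reduce the loss, and the difference between their histories has no effect at infinite width. They show that a general long-time theorem for barriers needs further assumptions, on the pair of runs or on the data. Whether nondegenerate i.i.d. minibatch noise is enough remains open.

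# Appendices

## A Programming and Expansion

All activations in our constructions satisfy $\varphi(z)-\varphi(-z)=z$. Every linear function of $w$ is therefore a difference of two features. We call the coordinates of $w$ *registers*.

**Lemma A.1 (Assignments).** *Let $\Phi$ not depend on $w_j$, and let $b\in\mathbb R$. Apply in order the steps with potentials $w_j,\ -w_j,\ \Phi,\ bw_j$. After the second step, $a=w_j=0$. After the third, $a=\Phi(w)$. After the fourth, $w_j=b\Phi(w)$. No other register changes.*

*Proof.* By (1), the pair $(a,w_j)$ becomes $(a+w_j,a+w_j)$, then $(0,0)$, then $(\Phi,0)$, then $(\Phi,b\Phi)$. The third step moves no register because it starts from $a=0$. □

Thus we can *clear* a register together with $a$, set $a\leftarrow\Phi$ at the cost of clearing a register, and assign $w_j\leftarrow b\Phi$. Assignments to complex registers are made one real coordinate at a time.

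For GELU, SiLU and softplus, put $\sigma(z)=\varphi(2z)-2\varphi(z)+\varphi(0)$. This function is bounded, because $\varphi(z)-\max(z,0)$ is. A *bounded feature sum* is a finite rational combination of functions $u\mapsto\sigma(x\cdot u)$.

**Lemma A.2 (Approximation).** *On compact sets, bounded feature sums approximate in $C^2$ every even polynomial that vanishes at zero. On a closed annulus in $\mathbb C\setminus\{0\}$, they approximate in $C^2$ both components of $(u/|u|)^m$ for every even $m\ge0$.*

*Proof.* The even parts of the three activations are $\frac z2\operatorname{erf}(z/\sqrt2)$, $\frac z2\tanh\frac z2$ and $\log(2\cosh\frac z2)$. All odd Taylor coefficients of $\operatorname{erf}$ and $\tanh$ are nonzero. Hence $\sigma^{(2k)}(0)=(4^k-2)\varphi^{(2k)}(0)\ne0$ for $k\ge1$.

Difference quotients of order $2k$ of $q\mapsto\sigma(q\,x\cdot u)$ at $q=0$ converge, locally in $C^2$, to $\sigma^{(2k)}(0)(x\cdot u)^{2k}$. These powers span the homogeneous polynomials of degree $2k$, and real coefficients can be approximated by rational ones.

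For the second claim, use $u^m|u|^2p(|u|^2)$, where the polynomial $p$ approximates $q^{-1-m/2}$ in $C^2$. □

**Lemma A.3 (Expansion).** *Let $m\ge2$, $0<\kappa\le1/20$, and $\mu=(m-2\kappa)^2/(m+\kappa)$. Let $\mathcal Y$ be a closed ball, and give $\mathbb R\times\mathcal Y$ the norm $|\theta|+|r|$. Suppose the maps*
$$F_n(\theta,r)=(m\theta,0)+E_n(\theta,r),\qquad \|DE_n\|,\ \|D^2E_n\|\le\kappa,$$
*send $\mathbb R\times\mathcal Y$ into itself. Then each $F_n$ is $(m+\kappa)$-Lipschitz.*

*Let $(\theta_0,r_0)$ be a $C^2$ curve on a compact interval $I$, with $\theta_0'\ne0$ and $|r_0'|\le|\theta_0'|$. Let $(\theta_n,r_n)$ be its successive images, and set $D_n=(|\theta_n''|+|r_n''|)/\theta_n'^2$. Then*
$$|\theta_{n+1}'/\theta_n'-m|\le2\kappa,\qquad D_n\le\mu^{-n}D_0+3\kappa,\tag{3}$$
$$\Big|\frac1{|I|}\int_Ie^{\mathrm i\theta_n}\Big|\le\mu^{-n}\Big(\frac2{|I|\min|\theta_0'|}+\max D_0\Big)+3\kappa.\tag{4}$$

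*Proof.* The Lipschitz bound is immediate. If $|r_n'|\le|\theta_n'|$, then
$$|\theta_{n+1}'-m\theta_n'|+|r_{n+1}'|\le2\kappa|\theta_n'|.$$
This preserves the slope condition and gives the first bound in (3).

Differentiating twice gives $D_{n+1}\le D_n/\mu+4\kappa/(m-2\kappa)^2$. Since $\mu\ge1.76$ and $(m-2\kappa)^2\ge3.61$, summing the geometric series gives the second bound.

Finally, integration by parts gives
$$\Big|\int_Ie^{\mathrm i\theta_n}\Big|\le\frac2{\min|\theta_n'|}+\int_I\frac{|\theta_n''|}{\theta_n'^2}.$$
Together with (3) and $m-2\kappa\ge\mu$, this proves (4). □

## B Arbitrary Barriers: Proof of Theorem 4.1

**Step ①: Parameters.** Set $\alpha=\delta/12$. The order of the following choices matters.

(a) Choose $0=\tau_0<\dots<\tau_K<\tau_{K+1}=\infty$, with $K\ge1$, so that $g$ oscillates by at most $\alpha$ on each $[\tau_{j-1},\tau_j]$. Put $g_j=g(\tau_j)-g(\tau_{j-1})$ for $j\le K$. The registers are $u_j,\tilde u_j\in\mathbb C$ for $j\le K$, and $v,\tilde v,z\in\mathbb R$.

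(b) By lem. A.2, choose a bounded feature sum $Q(u)$ within $\alpha$ of $-2\sum_jg_j|u_j|^2$ on $\{\max_j|u_j|\le2\}$. Choose another, $\Psi_0(u_1)$, with $|\Psi_0-1|\,\|Q\|_\infty\le\alpha$ on $\frac12\le|u_1|\le2$. Put
$$W=1+2\|\Psi_0\|_\infty\|Q\|_\infty+\sum_j|g_j|.$$

(c) Call $u$ *good* if $|\log|u_j||<\Lambda$ and $|\cot\arg u_j|<\Lambda$ for all $j$. Choose $\Lambda$ so that a standard Gaussian $u$ is good with probability $p\ge1-\alpha/W$.

(d) Choose $P\ge20(K+1)$ large enough that there are even integers $m_j\ge2$ with
$$\tau_{j-1}<\frac P{2\log m_j}<\tau_j.\tag{5}$$

(e) Choose $\kappa\le\min\{1/20,\alpha/(3W)\}$ so small that (5) also holds with $m_j$ replaced by $m_j+\kappa$ or by $\mu_j=(m_j-2\kappa)^2/(m_j+\kappa)$. Require also that points with $|\log|u||\le\Lambda\kappa$ have modulus in $[\frac12,2]$, and that projecting two such points to the unit circle changes their squared distance by at most $\alpha/W$.

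(f) Use coordinates $u_j=e^{\mathrm i\theta+\Lambda r}$ with $|r|\le1$. By lem. A.2, choose $\Psi_j:\mathbb C\to\mathbb C$, with bounded feature sums as components, which in these coordinates equals $(m_j\theta,0)+E$. Here $E$ and its first two derivatives are bounded by $\kappa$. To obtain $E$, take the logarithm of $\Psi_j(u)/(u/|u|)^{m_j}$, which can be made $C^2$-close to $1$.

**Step ②: The program.** The first epoch does the following, using lem. A.1.

1. Set $\tilde v\leftarrow v$. Then set $a\leftarrow z$, clearing a coordinate of $\tilde u_1$.
2. *Probe:* train on $M$ copies of $(e_v,0)$, where $e_v$ is the basis vector of register $v$.
3. Set $z\leftarrow\lambda(v-\tilde v)$, with $\lambda$ entering only as the coefficient $b$ in lem. A.1.
4. For each $j$, set $\tilde u_j\leftarrow u_j+z$ and then $u_j\leftarrow\tilde u_j$.
5. Clear $a$ and all registers other than the $u_j$.

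In terms of initial values, the probe adds $\varepsilon\zeta$ to $v$, where
$$\zeta=z\,\varphi'(v),\qquad\varepsilon=-\eta H'(F),\qquad F=\frac1N\sum_iz_i\varphi(v_i).$$
The first epoch therefore replaces each $u_j$ by $u_j+\lambda\varepsilon\zeta$ and erases everything else.

Every later epoch sets $\tilde u_j\leftarrow\Psi_j(u_j)$ and $u_j\leftarrow\tilde u_j$ for all $j$. It then sets $v\leftarrow\gamma\Psi_0(u_1)$ and $a\leftarrow v$, clearing $\tilde v$. The constant $\gamma>0$ is defined by clearing denominators in $Q$:
$$Q=\frac\gamma{M_{\rm eval}}\sum_{k\le M_{\rm eval}}s_k\,\varphi(w\cdot x_k),\qquad s_k\in\{\pm1\}.$$
Every epoch is padded to $P$ steps with zero potentials.

We now supply the data. If $|f_N(x)|\le Y-2$, the example $(x,\pm Y)$ contributes exactly $\pm\frac\eta M\varphi(w\cdot x)$ to the potential. Hence:

- The pair $(x,Y),(-x,-Y)$ produces any linear potential, for a suitable $x$.
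- A bounded feature sum is a real multiple of an even number of signed features. The multiple is absorbed into $b$.
- Cancelling pairs $(0,Y),(0,-Y)$ fill every batch to one even size $M$.

The evaluation set is $\{(x_k,-s_kY)\}_{k\le M_{\rm eval}}$.

It remains to choose $Y$. The programmed dynamics do not depend on $Y$. Since $|\varepsilon|\le\eta$ and all potentials have bounded gradients, they satisfy $|\omega^{(t)}|=O(1+|\omega^{(0)}|)$ for $t\le2P$. From step $2P$ on they stay in a fixed ball, because all $\Psi_j$ are bounded.

Consider the event
$$\mathcal E=\Big\{\frac1N\sum_i|\omega_i^{(0)}|^2\le2(d+1)\Big\},\qquad\mathbb P(\mathcal E)=1-e^{-\Omega(N)}.$$
On $\mathcal E$, all programmed predictions on the data, including those along chords, are bounded uniformly in $N$, $t$ and $\lambda$. The same holds in the limit. Choose $Y$ to exceed these bounds by $2$. By induction, SGD follows the program forever, both on $\mathcal E$ and in the limit. From now on we analyze the programmed dynamics.

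In the limit, $F=\mathbb E[z\varphi(v)]=0$. The only $\lambda$-dependent step then starts from $a=z=0$ and does nothing. The two limiting runs coincide, which proves part 1.

**Step ③: Total variation.** Stack the initial registers over neurons. Let $\nu=\varphi(v)/|\varphi(v)|\in\mathbb R^N$, $\xi=\nu\cdot z$, and $D=\operatorname{diag}\varphi'(v)$. Then $\xi$ is standard Gaussian and independent of $v$, and $F=|\varphi(v)|\,\xi/N$. Since $|\varepsilon|=O(|F|)$,
$$\mathbb E[\varepsilon^2\xi^2]=O(N^{-1}),\qquad\mathbb E[\varepsilon^4]=O(N^{-2}).$$
Given $(v,\xi)$, the number $\varepsilon$ is fixed and $z\sim\mathcal N(\xi\nu,I-\nu\nu^\top)$.

The first epoch changes only the component $U=K^{-1/2}\sum_j\operatorname{Re}u_j\in\mathbb R^N$ of $u$. It replaces $U$ by $U+\lambda\sqrt K\varepsilon Dz$, and the orthogonal components remain independent standard Gaussians.

Conditionally on $(v,\xi)$, the new $U$ is Gaussian. Its mean has squared norm $O(\varepsilon^2\xi^2)$, and its covariance is $I+\Sigma$ with $0\preceq\Sigma\preceq O(\varepsilon^2)I$. Using $q-\log(1+q)\le q^2/2$ for $q\ge0$, its relative entropy with respect to $\mathcal N(0,I)$ is
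$$O(\varepsilon^2\xi^2)+\tfrac12\big(\operatorname{tr}\Sigma-\log\det(I+\Sigma)\big)=O(\varepsilon^2\xi^2+N\varepsilon^4).$$
By convexity, the unconditional relative entropy is $O(1/N)$. Pinsker's inequality gives total variation $O(N^{-1/2})$ at step $P$.

The later trajectory of each neuron is one fixed function of its state at step $P$, the same function as in the limit. Applying it cannot increase total variation. Adding $\mathbb P(\mathcal E^c)$ proves part 2.

**Step ④: The threshold for one circle.** Let $t=(n+1)P$ with $n\ge1$. Let $\theta_{R,j}$ be the argument of $\Psi_j^{\circ n}(u_j+\lambda_R\varepsilon\zeta)$, with $\arg0=0$. Define
$$X_j(\omega,\varepsilon)=\mathbf 1\{u\text{ good}\}\,\big(1-\cos(\theta_{A,j}-\theta_{B,j})\big).$$
In this step $\varepsilon$ is deterministic, with $\sqrt N|\varepsilon|$ in a fixed compact subset of $(0,\infty)$, and $\omega$ is standard Gaussian. We claim that, uniformly in such $\varepsilon$ and in $t$,
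$$\begin{aligned}\mathbb E_\omega X_j&=o(1)&&\text{if }t\le\tau_{j-1}\log N,\\ |\mathbb E_\omega X_j-p|&\le3\kappa+o(1)&&\text{if }t\ge\tau_j\log N.\end{aligned}\tag{6}$$
It suffices to argue along arbitrary sequences $(t_N,\varepsilon_N)$ in these ranges.

In the first case, fix $\omega$ with $u$ good. For large $N$ both starting points lie in the annulus, at distance $O(N^{-1/2})$. By lem. A.3 and (e), the angles differ by $O((m_j+\kappa)^nN^{-1/2})=o(1)$. Dominated convergence gives the claim.

In the second case, change variables from $u$ to the starting point of run $A$. Given $\zeta$, this shifts a Gaussian by $O(|\varepsilon\zeta|)$. It therefore changes the joint law by $o(1)$ in total variation, and changes the indicator with probability $o(1)$. So we may assume that $A$ starts at $u_j$ and $B$ at $u_j+h\zeta$, where $h=(\lambda_B-\lambda_A)\varepsilon$ and $\zeta$ is independent of $u$.

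Fix a good $u$ and a compact interval $I$. Along the curve $q\mapsto u_j+q$, $q\in hI$,
$$\theta'=-\frac{\sin\theta}{|u_j+q|},\qquad r'=\frac{\cos\theta}{\Lambda|u_j+q|}.$$
For large $N$, goodness gives $|r'|\le|\theta'|$, with $1/|\theta'|$ and $D_0$ bounded. By (4) and (e), the average of $e^{\mathrm i\theta_{B,j}}$ over $\zeta\in I$ has modulus at most
$$3\kappa+O(\mu_j^{-n}\sqrt N)=3\kappa+o(1).$$
The variable $\zeta$ has a density, since $\varphi'(v)\ne0$ almost surely. Approximating this density in $L^1$ by step densities extends the bound to $\mathbb E_\zeta e^{\mathrm i\theta_{B,j}}$. The angle $\theta_{A,j}$ does not depend on $\zeta$, so integrating over good $u$ proves (6).

**Step ⑤: Averaging over neurons.** The actual $\varepsilon$ depends on all neurons. Condition on $\omega_1^{(0)},\omega_2^{(0)}$ and all $v_i$. Then $\sqrt NF$ is Gaussian, with
$$\text{mean }\ N^{-1/2}\sum_{i\le2}z_i\varphi(v_i)\to0,\qquad\text{variance }\ N^{-1}\sum_{i\ge3}\varphi(v_i)^2\to\mathbb E\varphi(v_1)^2>0.$$
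Thus $(\omega_1^{(0)},\omega_2^{(0)},\sqrt NF)$ converges in total variation to an independent triple. In particular, $\sqrt N\varepsilon$ has a nondegenerate Gaussian limit.

Put $\tilde X_j=X_j-\mathbb E_\omega X_j(\omega,\varepsilon)$. Under the independent triple, the product of $\tilde X_j$ at neurons $1$ and $2$ has mean zero. By exchangeability,
$$\mathbb E\Big[\Big(\frac1N\sum_i\tilde X_j(\omega_i^{(0)},\varepsilon)\Big)^2\Big]\le\frac4N+o(1),$$
uniformly in $t$. So (6) holds for the empirical means $\widehat X_j$, with errors that are $o_{\mathbb P}(1)$ uniformly in $t$.

**Step ⑥: The barrier.** On $\mathcal E$, the evaluation loss along the chord is a constant plus $N^{-1}\sum_ia_iQ(w_i)/\gamma$. It is affine in the predictions, so $J=0$. Each neuron's term in the average defining $C_N^{(t)}(s)$ is at most $W$ in absolute value.

Neurons whose initial $u$ is not good contribute at most $\alpha+o_{\mathbb P}(1)$. Since $\max_i|\varepsilon\zeta_i|\to0$ in probability, all but an $o_{\mathbb P}(1)$ fraction of the others start in the annuli in both runs. By (f), these satisfy $|\log|u_j||\le\Lambda\kappa$ at time $t$.

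For such a neuron, make three replacements:

- Replace $a/\gamma$ by $1$, at cost $2\alpha$.
- Replace $Q$ by $-2\sum_jg_j|u_j|^2$, at cost $2\alpha$. The term becomes $2s(1-s)\sum_jg_j|u_{A,j}-u_{B,j}|^2$.
- Project the points to the unit circle, at cost $\alpha$.

Consequently,
$$\sup_s\Big|C_N^{(t)}(s)-4s(1-s)\sum_jg_j\widehat X_j\Big|\le6\alpha+o_{\mathbb P}(1).$$
Suppose $t/\log N\in[\tau_{k-1},\tau_k]$. By (6), the terms $j<k$ sum to $g(\tau_{k-1})$ up to $2\alpha+o_{\mathbb P}(1)$. The term $j=k$, if present, is at most $2\alpha$ in absolute value. The terms $j>k$ are $o_{\mathbb P}(1)$. Finally, $|g(\tau_{k-1})-g(t/\log N)|\le\alpha$. The total error is at most $11\alpha+o_{\mathbb P}(1)$, which proves part 3. □

## C The Exact Horizon: Proof of Theorem 4.2

**Step ①: Sufficiency.** Write $T=T_N=o(\log N)$. In each run, couple $\omega_i$ to the limiting neuron $\bar\omega_i$ with the same initial value, and put $e_i^{(t)}=|\omega_i^{(t)}-\bar\omega_i^{(t)}|$.

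Work on the consistency events. The limiting loss derivatives are bounded, and the finite-width ones differ from them by $O(N^{-c})$. Subtracting the updates (1) gives
$$e_i^{(t+1)}\le L_i^{(t)}\big(e_i^{(t)}+N^{-c}\big),\qquad L_i^{(t)}=K_1\big(1+|\bar\omega_i^{(t)}|\big),$$
for a constant $K_1\ge1$. Hence $\max_{t\le T}e_i^{(t)}\le TN^{-c}\prod_{t<T}L_i^{(t)}$.

The logarithm of this product is nonnegative and has expectation $O(T)$. Let $p_N$ be the fraction of neurons whose product exceeds $N^{c/2}$ in either run. Markov's inequality gives $\mathbb Ep_N=O(T/\log N)\to0$.

By Chebyshev's inequality and a union bound, the empirical fourth moments of the $\bar\omega_i^{(t)}$ are bounded for all $t\le T$, with probability $1-O(T/N)$. The function $a\varphi(w\cdot x)$ is $O(1+|\omega|^2)$ and has gradient $O(1+|\omega|)$. Replacing every $\omega_i$ by $\bar\omega_i$ therefore changes the chord predictions by $O(TN^{-c/2}+\sqrt{p_N})$, uniformly in $s$ and $t\le T$. Here we used Cauchy–Schwarz on the exceptional neurons.

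The pairs $(\bar\omega_{A,i},\bar\omega_{B,i})$ are i.i.d. Let $Z_t(s)$ be the sampling error of their chord prediction at an evaluation input. Both $Z_t(s)$ and $Z_t'(s)$ have mean zero and variance $O(1/N)$. Since $\|Z_t\|_\infty\le|Z_t(0)|+\int_0^1|Z_t'|$, we get
$$\mathbb E\max_{t\le T}\|Z_t\|_\infty^2=O((T+1)/N).$$
Thus the chord predictions converge uniformly. They are bounded and the loss is locally Lipschitz, so the barriers converge uniformly too.

**Step ②: Necessity.** If $T_N\ne o(\log N)$, then $T_N\ge2\tau\log N$ along a subsequence, for some $\tau>0$. Apply thm. 4.1 with $g(\tau)=1$ and $\delta=1/4$.

The problem is regular, and the moment bounds follow from § B, Step ②. Prediction errors are at most $N^{-1/4}$ for $t<2P$ by (2). For $2P\le t\le N$, the same bound follows from thm. 4.1(2), Hoeffding's inequality and a union bound. Both runs are therefore consistent up to $N$.

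At the checkpoint nearest $\tau\log N$, however, $C_N(\frac12)\ge\frac12$ with probability tending to one, while $C_\infty=0$. □

## D Squared Loss: Proof of Theorem 4.3

**Step ①: Activation and program.** Take $\ell(f,y)=\frac12(f-y)^2$. Let $\chi$ be smooth, even and $\pi$-periodic, and equal to $1+z^2-\frac12\cos z$ on $[-1,1]$. Set $\psi=\chi+\frac12\cos$ and $\varphi(z)=z/2+\psi(z)$. Then
$$\psi(z)=1+z^2\ \text{ on }[-1,1],\qquad\psi(z)-\psi(z+\pi)=\cos z.$$
Combinations of features include constants, linear functions and $\psi(w\cdot x)$. Using small inputs, they also represent any quadratic polynomial exactly on any prescribed ball.

To request a potential $\sum_kb_k\varphi(w\cdot x_k)$ at step $t$, use the labels $y_k=f_\infty^{(t)}(x_k)+Mb_k/\eta$, padding with $x_k=0$ and $b_k=0$. The limit then uses exactly this potential. The finite network uses the coefficients $b_k+h_{t,k}$, where
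$$h_{t,k}=-\frac\eta M\big(f_N^{(t)}(x_k)-f_\infty^{(t)}(x_k)\big).\tag{7}$$

The registers are $z,\zeta,o,v\in\mathbb R$ and $u,\tilde u\in\mathbb C$. The program has three parts.

- *Step $0$* requests the zero potential. All its inputs are $0$ in run $A$ and $e_z+e_\zeta$ in run $B$. No later input involves $\zeta$.
- *Setup* sets $o\leftarrow1$ and then $u\leftarrow e^{\mathrm iz}$. It uses $\cos z=\psi(z)-\psi(z+\pi o)$ and $\sin z=\psi(z-\frac\pi2o)-\psi(z+\frac\pi2o)$. It clears $\tilde u,v$, sets $a\leftarrow1$, and ends at time $t_0$.
- *Each epoch* sets $\tilde u\leftarrow u^2$ and $u\leftarrow\tilde u$. It then twice performs $v\leftarrow|u|^2$, $\tilde u\leftarrow u(3-v)/2$, $u\leftarrow\tilde u$. Finally it clears $\tilde u,v$ and sets $a\leftarrow1$. Its length is $P$, and its inputs involve only $u,\tilde u,v$.

The quadratics are represented exactly on a ball large enough to contain all intermediate states that start near the unit circle. The evaluation inputs are the four points $\pm\frac12,\pm\frac{\mathrm i}2$ in the plane of $u$, each with label $9/8$.

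The two limits coincide, and after $n$ epochs they have $u=e^{\mathrm i2^nz}$. So $C_\infty\equiv0$, the labels are bounded, and the histories agree after step $0$. The inputs and the coefficients $b_k$ do not depend on $\eta$.

**Step ②: Deterministic perturbations.** Put $\varepsilon=N^{-1/2+\beta/2}$ and $\varepsilon_0=N^{-1/2+\beta/4}$. Call an array $h$ *admissible* if $|h_{t,k}|\le\varepsilon_0$ for $t<t_0$ and $|h_{t,k}|\le\varepsilon$ for $t_0\le t\le T_N$. Consider one neuron driven by a fixed admissible array and started in the box $\mathcal B=\{|\omega^{(0)}|_\infty\le\log N\}$.

At epoch ends, use the lifted angle $\theta=\arg u$ and $r=(|u|-1,a-1,\tilde u,v)$. The setup is a fixed composition of smooth maps with polynomially bounded derivatives. On $\mathcal B$ it therefore gives
$$(\theta_0,r_0)=(z,0)+o(\varepsilon)\quad\text{in }C^2.\tag{8}$$
The same estimate holds for the part of the setup after step $0$.

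An unperturbed epoch doubles $\theta$. Its new $r$ is a smooth function of $|u|$ that vanishes to fourth order at $1$, because $\rho\mapsto\rho(3-\rho^2)/2$ fixes $1$ with zero derivative and is applied twice. On $\{|r|\le\sqrt\varepsilon\}$, this function is $O(\varepsilon)$ in $C^2$. The perturbation $h$ also changes the epoch map by $O(\varepsilon)$ in $C^2$.

So lem. A.3 applies with $m=2$ and $\kappa=O(\varepsilon)$, and moreover $|E_n|=O(\varepsilon)$. Vary only $z$, and note that $T_N\varepsilon\to0$. We obtain
$$r_n=O(\varepsilon),\quad\theta_n=2^n(z+O(\varepsilon)),\quad\theta_n'=2^n\big(1+O((n+1)\varepsilon)\big),\quad D_n=O(\varepsilon).\tag{9}$$

**Step ③: Averages are not amplified.** Let $\Gamma$ be a fixed smooth $2\pi$-periodic function, and put $\bar\Gamma=\mathbb E\,\Gamma(2^nz)$. We claim that, uniformly in $n\le T_N$ and admissible $h$,
$$\mathbb E[\mathbf 1_{\mathcal B}\,\Gamma(\theta_n)]=\bar\Gamma+O(\varepsilon).\tag{10}$$
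Let $\gamma_n$ be the density of $2^nz$, and define
$$V(\theta)=\frac1{\gamma_n(\theta)}\int_{-\infty}^\theta(\Gamma-\bar\Gamma)\gamma_n,\qquad\text{so that}\quad V'-4^{-n}\theta V=\Gamma-\bar\Gamma.$$

We first check that $V$ is bounded uniformly in $n$. Let $\Gamma_0$ be the mean of $\Gamma$ over a period, so that $\Gamma-\Gamma_0$ has a bounded antiderivative. Integration by parts gives $|\bar\Gamma-\Gamma_0|=O(2^{-n})$. For $\theta\le0$ it also gives $|\int_{-\infty}^\theta(\Gamma-\Gamma_0)\gamma_n|=O(\gamma_n(\theta))$, since $\gamma_n$ is increasing there. The Gaussian tail bound $\int_{-\infty}^\theta\gamma_n=O(2^n\gamma_n(\theta))$ now bounds $V$ on $\theta\le0$. For $\theta\ge0$, integrate from $+\infty$ instead.

Gaussian integration by parts in $z$ yields
$$\mathbb E\big[\mathbf 1_{\mathcal B}(\Gamma(\theta_n)-\bar\Gamma)\big]=\mathbb E\Big[\mathbf 1_{\mathcal B}V(\theta_n)\Big(\frac z{\theta_n'}-4^{-n}\theta_n+\frac{\theta_n''}{\theta_n'^2}\Big)\Big]+o(\varepsilon),$$
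where the last term accounts for the boundary $|z|=\log N$. By (9) and $(n+1)2^{-n}\le1$, the inner bracket is $O(\varepsilon(1+|z|))$. Since $\mathbb P(\mathcal B^c)=o(\varepsilon)$, this proves (10).

**Step ④: Closing the feedback loop.** Consider a neuron's contribution to a training or evaluation prediction during the epoch that starts from $(\theta_n,r_n)$. It equals $\Gamma(\theta_n)+O(\varepsilon)$ for one of finitely many functions $\Gamma$, and the limiting prediction is the corresponding $\bar\Gamma$.

Multiply these contributions, and the quantities $|u_A-u_B|^2$ at epoch ends, by $\mathbf 1_{\mathcal B}$. The resulting functions are uniformly bounded. They are Lipschitz in the arrays of the two runs, with constant $e^{O(T_N)}(\log N)^{O(1)}$. The arrays have $O(T_N)$ entries, so a net of size $\exp(N^{o(1)})$ approximates all these functions within $1/N$.

For each net point, Hoeffding's inequality bounds the probability of a deviation $\varepsilon_0$ by $\exp(-\Omega(N^{\beta/2}))$. Hence, with probability tending to one, all these empirical means are within $2\varepsilon_0$ of their expectations, *simultaneously for all admissible arrays*.

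With probability tending to one, all neurons also start in $\mathcal B$, and by (2) the prediction errors before $t_0$ are at most $\varepsilon_0$. Work on these events, with $\eta\le1$.

Suppose the true array (7) is admissible before a time $t\ge t_0$, and extend it by zeros. By (10), the prediction errors at time $t$ are at most $K_*\varepsilon$ for large $N$, where $K_*\ge1$ depends on neither $\eta$ nor $\beta$. If $\eta\le\eta_0:=1/K_*$, then (7) is also admissible at time $t$. Induction proves part 1.

**Step ⑤: The threshold.** If $n\le(\frac12-\beta)\log_2N$, then (9) shows that $(a,u)$ differs between the runs by $O(2^n\varepsilon)=O(N^{-\beta/2})$ for every neuron. This gives the first bound in part 2.

Now let $n\ge(\frac12+\beta)\log_2N$. The first potential of run $B$ is $h_*\varphi(z+\zeta)$, where $h_*=-\eta f_N^{(0)}(e_z+e_\zeta)$. By the central limit theorem, $|h_*|\ge N^{-1/2-\beta/2}$ with probability tending to one. Fix any pair of admissible arrays with this property.

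Fix all initial coordinates except $\zeta$, inside the box, with $1\le a\le2$ and $|z|\le1$. Let $\zeta$ range over $I=[-1-z,1-z]$. The value $u_A$ does not depend on $\zeta$. In run $B$, the first step replaces $(a,z)$ by
$$\Big(a+h_*\varphi(z+\zeta),\ \ z+h_*a\big(\tfrac12+2(z+\zeta)\big)\Big).$$
By (8), derivatives in $\zeta$ after the setup satisfy
$$\theta_0'=2h_*a(1+o(1)),\qquad|r_0'|=o(|h_*|),\qquad D_0=O(1/|h_*|).$$
Since $\mu=2-O(\varepsilon)$, inequality (4) bounds the average of $e^{\mathrm i\theta_n}$ over $I$ by $O(N^{-\beta/2}+\varepsilon)$. The average of $|u_A-u_B|^2$ over $I$ is therefore $2+o(1)$.

The Gaussian density is bounded below on $I\subset[-2,2]$. Thus $\mathbb E[\mathbf 1_{\mathcal B}|u_A-u_B|^2]\ge2c_1$ for an absolute constant $c_1>0$. By the uniform estimate in Step ④, the actual runs satisfy
$$\Delta:=\frac1N\sum_i|u_{A,i}-u_{B,i}|^2\ge c_1.$$

For $|u|\le2$, the four evaluation features average to $1+|u|^2/8$. The four midpoint predictions therefore average to $9/8-\Delta/32+O(\varepsilon)$. By convexity, the midpoint loss is at least $\frac12(c_1/32)^2-o(1)$.

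At the endpoints, every evaluation prediction is $9/8+o(1)$, by part 1 and the equidistribution of $2^nz$ modulo $2\pi$. Both endpoint losses are therefore $o(1)$, and part 2 follows with $c=\frac14(c_1/32)^2$. □
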